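\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\na}{\mathrm{na}}
\newcommand{\cF}{\mathcal{F}}
\title{The Relative Value of Follow-Up Questions\\ in Algorithmic Targeting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A planner who allocates a scarce good using predictions must first pay to measure people. Perdomo's analysis of the prediction-access ratio assumes that the same features are measured for everyone. We ask how much can be gained, at the same cost, when a person's earlier answers may determine their later questions.

In the Gaussian linear model we find the exact answer. Suppose the best non-adaptive design achieves the welfare of a predictor whose correlation with the outcome is $\gamma\le 1/2$. Then no adaptive design beats a predictor with correlation $2\gamma\ln(e/(2\gamma))$. This holds for every covariance, every cost function, and every level of access $\alpha\le1/2$, and it is sharp at every $\gamma$. In particular, $r^2=1/4$ is the threshold at which adaptivity can reproduce the welfare of perfect prediction. We also compute the adaptive value of each individual instance up to a vanishing error, determine the largest gain at a fixed level of access up to an additive constant, and show that in the probit model adaptivity can take a program from random to perfect targeting.
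\end{abstract}

\section{Introduction}

Programs that distribute cash, medical care, or tutoring often learn about their applicants in stages. A short form rules out most of them, an interview rules out more, and a home visit or laboratory test is reserved for the few who remain.

Perdomo \cite{P} compared two ways to improve a targeting program: measuring more features and treating more people. In his linear model, if a fraction $\alpha$ of the population is treated and the features explain a fraction $\gamma^2$ of the variance in outcomes, then a marginal increase in $\alpha$ is worth about $\gamma/\alpha$ times as much as a marginal increase in $\gamma$. In that comparison each feature is collected from the entire population, although it changes the decision for very few people. Staged measurement avoids this waste. It is a third policy lever, and it requires neither more goods nor more money for data. We therefore ask:
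\begin{center}
\emph{How much prediction, and how much access, is the ability to ask follow-up questions worth?}
\end{center}

\subsection{Overview of Framework \& Contributions}

Treating a unit improves welfare by $w$, which has mean $\mu\geq0$ and variance $1$ and is jointly Gaussian with the unit's features. The planner has a per capita measurement budget and can treat a fraction $\alpha\le1/2$ of the population. A \emph{non-adaptive} design assigns questionnaires before seeing any answers, possibly by lottery. An \emph{adaptive} design asks one question at a time and may stop whenever it likes.

We measure both on the scale of \cite{P}. A predictor with $r^2=\gamma^2$ that is available for everyone yields welfare
\begin{equation}\label{eq:scale}
\alpha\mu+\gamma\, I(\alpha),\qquad I(\alpha)=\phi(\Phi^{-1}(1-\alpha)),
\end{equation}
where $\phi$ and $\Phi$ are the standard normal density and distribution function. The \emph{effective correlations} $\gamma_\na$ and $\gamma_\ad$ are the values of $\gamma$ at which \eqref{eq:scale} equals the best non-adaptive and the best adaptive welfare. Our main result determines how far apart they can be.

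\begin{theorem}[Informal]
For all features, costs and budgets, and for every $\alpha\le1/2$,
\[
\gamma_\ad\le\Psi(\gamma_\na),\qquad\text{where}\qquad
\Psi(\gamma)=\begin{cases}2\gamma\ln\dfrac{e}{2\gamma},&\gamma\le1/2,\\[6pt] 1,&\gamma\ge1/2.\end{cases}
\]
Every point of this curve is approached by independent features with additive prices.
\end{theorem}

The curve comes from a formula that applies to each instance. Let $p(t)$ be the largest fraction of the population that the budget can measure with $r^2>t$.

\begin{theorem}[Informal]
Let $K(t)\approx\ln_+(p(t)/\alpha)/\ln(1/\alpha)$, and let $\rho$ be the greatest convex minorant of $K$. As $\alpha\to0$, uniformly over instances,
\[
\gamma_\na=\sup_t\sqrt{tK(t)}+o(1),\qquad \gamma_\ad=\int_0^1\sqrt{-\rho'(t)}\,dt+o(1).
\]
The adaptive value is attained, up to $o(1)$, by a funnel: a fixed sequence of questionnaires, with some units dropped after each one.
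\end{theorem}

The ratio $\Psi(\gamma)/\gamma$ diverges as $\gamma\to0$, but at any fixed level of access the gain is bounded.

\begin{theorem}[Informal]
The largest possible value of $\gamma_\ad/\gamma_\na$ at access level $\alpha$ is
\[
\ln\ln(1/\alpha)-\ln\ln\ln\ln(1/\alpha)+O(1).
\]
\end{theorem}

\subsection{Implications \& Limitations}

An agency that knows the performance of its best one-shot survey can bound the value of every staged redesign without solving a dynamic program. The table gives some values. Its last row is also the factor by which access must grow, under scarcity, to be sure of matching any such redesign (Corollary~\ref{cor:par}).

\begin{center}
\begin{tabular}{lcccc}
\toprule
Best non-adaptive effective $r^2$ & $0.1\%$ & $1\%$ & $5\%$ & $25\%$\\
Largest adaptive effective $r^2$ & $5.7\%$ & $27\%$ & $65\%$ & $100\%$\\
$\Psi(\gamma)/\gamma$ & $7.5$ & $5.2$ & $3.6$ & $2$\\
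\bottomrule
\end{tabular}
\end{center}

\paragraph{Upper vs Lower Bounds.} The inequality $\gamma_\ad\le\Psi(\gamma_\na)$ has no error term. The examples that match it require $\alpha\to0$, and they converge slowly. At moderate levels of access the largest gain may be well below the bound.

\paragraph{The Benchmark.} Non-adaptive designs may measure a random part of the population. This isolates the value of reacting to answers. Without lotteries, a single feature that is too expensive to collect from everyone would already give an infinite ratio.

\paragraph{Modeling Assumptions.} As in \cite{P}, the planner knows the distribution and maximizes average welfare, and constraints hold in expectation. We do not model delay, attrition, or the fairness of dropping people after little measurement.

\section{Motivating Applications and Related Work}

\paragraph{Economics and Policy.} The prediction-access ratio was introduced in \cite{P}, extended to identifying the worst-off in \cite{FKP}, and developed for a broader range of design choices in \cite{FAKP}. The closest work on selective measurement considers one optional screening step. Cai et al.\ \cite{CGGG}, motivated by lending, compute whom to screen using linear programs. Cortes-Gomez et al.\ \cite{CDPW}, motivated by social protection and demining, characterize the optimal use of a test that reveals the outcome exactly, and derive its exchange rate with access. We allow any number of rounds and any menu of Gaussian measurements, and we compare against the best non-adaptive use of the same menu. Multi-stage selection itself goes back at least to Cochran \cite{C}; see \cite{LL} for a recent economic treatment. To our knowledge, the curve $\Psi$ and the formula for $\gamma_\ad$ are new.

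\paragraph{Computer Science.} Our question asks for an adaptivity gap, in the sense studied for stochastic knapsack \cite{DGV} and stochastic probing \cite{LLZ}. There the reward is collected from the probed items. Here measurements only supply information, and the objective is an upper tail average of a posterior mean. Our funnels resemble successive elimination algorithms for bandits \cite{KKS}.

\paragraph{Probability.} Replacing an adaptively chosen questionnaire by an independent copy is a form of decoupling. Hitczenko \cite{H} proved that decoupling loses only a universal constant in every $L^p$ norm. Hitczenko and Montgomery-Smith \cite{HM} treat more general norms and discuss an example of Talagrand showing that tails admit no such comparison. The unboundedness of our ratio as $\alpha\to0$ is thus anticipated by that work. Our exact bounds use a different tool, the reverse Bobkov inequality of Bakry and Ledoux \cite{BL} (see also \cite{BCF}). The new observation is that the potential in that inequality is bounded by the welfare of a non-adaptive design with the same budget.

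\section{Linear Regression Model \& Real Valued Outcomes}

\subsection{Model Definition and Technical Preliminaries}

\begin{definition}[Measurement and Targeting Problem]\label{def:model}
An instance consists of a jointly Gaussian vector $(x_1,\dots,x_d,w)$ with $\E w=\mu\ge0$ and $\operatorname{Var}w=1$, a subadditive cost $C:2^{[d]}\to[0,\infty)$ with $C(\emptyset)=0$, and a budget $c>0$.

A design reveals features one at a time. Each choice, including the choice to stop, depends on the values seen so far and on an independent random seed. The design ends with a measured set $S$ and a decision $\pi\in\{0,1\}$ based on the same information. It is feasible at access level $\alpha\in(0,1/2]$ if
\[
\E\,C(S)\le c\qquad\text{and}\qquad\E\,\pi\le\alpha .
\]
It is non-adaptive if $S$ depends only on the seed. Let $V_\ad(\alpha)$ and $V_\na(\alpha)$ be the suprema of $\E[w\pi]$ over all feasible designs and over the non-adaptive ones, and write
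\[
V_\ad(\alpha)=\alpha\mu+\gamma_\ad I(\alpha),\qquad V_\na(\alpha)=\alpha\mu+\gamma_\na I(\alpha).
\]
\end{definition}

This includes the model $w=\langle x,\beta\rangle+\mu$ of \cite{P}, normalized so that $\|\beta\|_2=1$. Subadditive costs include per-feature prices and fixed charges for a visit. We call $\E[w\pi]-\alpha\mu$ the \emph{gain} of a design. For a fixed set $T$, put $M_T=\E[w\mid x_T]-\mu$ and $r^2(T)=\operatorname{Var}M_T$. For a design, put $\tau=r^2(S)$.

\paragraph{Technical Preliminaries.} Throughout, $Z$ is standard normal, $L=\ln(1/\alpha)$, and implied constants are universal unless indicated. The function $I$ is concave on $[0,1]$, vanishes at $0$ and $1$, and increases on $[0,1/2]$. For any event $A$,
\begin{equation}\label{eq:np}
\E[Z\mathbf 1_A]\le I(\Pr[A]),
\end{equation}
with equality when $A$ is an upper tail of $Z$. In particular $0\le\gamma_\na\le\gamma_\ad\le1$.

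Let $m(u)=e^uI(e^{-u})$ be the mean of the top $e^{-u}$ fraction of $Z$. It is increasing, and
\begin{equation}\label{eq:m}
\sqrt{2u}-O\!\left(\frac{\ln(2+u)}{\sqrt{1+u}}\right)\le m(u)\le\sqrt{2u}\qquad(u\ge0).
\end{equation}
The upper bound follows from Jensen's inequality, which gives $e^{\theta m(u)}\le e^{u+\theta^2/2}$ for all $\theta>0$. The lower bound follows from $m(u)\ge\Phi^{-1}(1-e^{-u})$ and the usual Gaussian tail estimate.

For $q\in(0,1]$ define
\[
I_\alpha(q)=q\,I(\min\{\alpha/q,\,1/2\}),\qquad I_\alpha(0)=0 .
\]
This is the gain from observing $w$ exactly on a random fraction $q$ of the population. It is nondecreasing in $q$, and it equals $\alpha\,m(\ln(q/\alpha))$ for $q\ge2\alpha$. Finally, for $\lambda\ge0$ let $h_\lambda(t)=\E(\sqrt tZ-\lambda)_+$. Direct calculation gives $h_\lambda(0)=0$ and
\begin{equation}\label{eq:h}
h_\lambda'(t)=\frac{\phi(\lambda/\sqrt t)}{2\sqrt t},\qquad h_\lambda(t)\le 2t\,h'_\lambda(t).
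\end{equation}

\begin{lemma}[Non-Adaptive Designs]\label{lem:na}
Fix the law of a non-adaptive $S$. The best gain equals
\[
\max_{\E\pi\le\alpha}\E[\pi M_S]=\min_{\lambda\ge0}\,\{\alpha\lambda+\E h_\lambda(\tau)\},
\]
and it is at least $\sqrt t\,I_\alpha(\Pr[\tau>t])$ for every $t\geq0$.
\end{lemma}
\begin{proof}
We have $\E[w\pi]=\mu\E\pi+\E[\pi M_S]$, and we may write $M_S=\sqrt\tau Z$ with $Z$ independent of $\tau$. Also $\pi M_S\le\pi\lambda+(M_S-\lambda)_+$. Since $M_S$ is symmetric and $\alpha\le1/2$, it has an upper $\alpha$-quantile $\lambda\ge0$. Thresholding there, with ties broken so that $\E\pi=\alpha$, attains equality and also maximizes $\mu\E\pi$. For the last claim, let $q=\Pr[\tau>t]$, and treat the units with $\tau>t$ whose $Z$ is in the top $\min\{\alpha/q,1/2\}$ fraction.
\end{proof}

An adaptive design can be run on a Brownian motion whose clock is explained variance. The proof of this fact is in Appendix~\ref{app:tech}.

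\begin{lemma}[Brownian Representation]\label{lem:bm}
Every design can be realized in law on a space with a filtration $(\cF_t)$ and an $(\cF_t)$-Brownian motion $B$, so that $\tau$ is a stopping time, $\pi$ is $\cF_\tau$-measurable, and the design's welfare is $\mu\E\pi+\E[\pi B_\tau]$.
\end{lemma}

In this representation, define
\[
y(t)=\E[\pi B_t]=\E[\pi B_{t\wedge\tau}],\qquad \eta_t=\E[\pi\mid\cF_t],\qquad J(t)=\E\, I(\eta_t).
\]
The gain of the design is at most $y(1)$. The potential $J(t)$ measures how much of the decision remains open at time $t$. The first inequality below is an averaged form of the reverse Bobkov inequality \cite{BL,BCF}.

\begin{lemma}\label{lem:key}
For $0\le s<t$,
\[
(y(t)-y(s))^2\le(t-s)\,\big(J(s)^2-J(t)^2\big).
\]
Moreover, $J(t)\le I_\alpha(\Pr[\tau>t])$ for every $t\ge0$.
\end{lemma}
\begin{proof}
Let $Z=(B_t-B_s)/\sqrt{t-s}$, let $Z'$ be a standard normal independent of everything else, and set $\pi'=\mathbf 1\{Z'>\Phi^{-1}(1-\eta_t)\}$. Then $\E[\pi'\mid\cF_t]=\eta_t$, and
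\[
\E[\pi'Z]=\frac{y(t)-y(s)}{\sqrt{t-s}},\qquad \E[\pi'Z']=J(t).
\]
If $a^2+b^2=1$, then $aZ+bZ'$ is standard normal and independent of $\cF_s$, while $\E[\pi'\mid\cF_s]=\eta_s$. Applying \eqref{eq:np} conditionally on $\cF_s$ gives $a\E[\pi'Z]+b\E[\pi'Z']\le J(s)$. Maximizing over $(a,b)$ proves the first claim.

On $\{\tau\le t\}$ we have $\eta_t=\pi$, so $I(\eta_t)=0$. Let $q=\Pr[\tau>t]$. If $q>0$, the mean of $\eta_t$ given $\tau>t$ is at most $\alpha/q$, and Jensen's inequality gives $J(t)\le I_\alpha(q)$.
\end{proof}

\subsection{The Value of Adaptivity for Linear Regression}

\paragraph{Summarizing an Instance.} For $t\in[0,1]$ define
\[
p(t)=\min\Big\{1,\ \max_{T:\,r^2(T)>t}\frac{c}{C(T)}\Big\},\qquad K(t)=\left(\frac{I_\alpha(p(t))}{I(\alpha)}\right)^2,
\]
where $c/0=\infty$ and an empty maximum is $0$. By Markov's inequality, every feasible design has $\Pr[\tau>t]\le p(t)$. By \eqref{eq:m},
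\begin{equation}\label{eq:K}
\sqrt{K(t)}=\sqrt{\ln_+(p(t)/\alpha)/L}+O(L^{-1/2}).
\end{equation}
The function $K$ is a nonincreasing, right-continuous step function with $K\le1$ and $K(1)=0$. Its greatest convex minorant $\rho$ is therefore nonincreasing and piecewise linear, and agrees with $K$ at its vertices and endpoints. Put
\[
\Gamma_\na=\sup_t\sqrt{tK(t)},\qquad \Gamma_\ad=\int_0^1\sqrt{-\rho'(t)}\,dt .
\]

\begin{theorem}[Value Functions]\label{thm:value}
For every instance and every $\alpha\le1/2$,
\[
\Gamma_\na\le\gamma_\na\le\Gamma_\na+O(L^{-1/2})\qquad\text{and}\qquad
\Gamma_\ad-O(L^{-1/4})\le\gamma_\ad\le\Gamma_\ad .
\]
\end{theorem}

The two inequalities without error terms lead to the main result. We set $\Psi(0)=0$.

\begin{theorem}[Value of Adaptivity]\label{thm:main}
For every instance and every $\alpha\le1/2$, we have $\gamma_\ad\le\Psi(\gamma_\na)$. Conversely, for every $\gamma\in(0,1]$ and $\mu\geq0$ there are instances, depending on $\alpha$, with independent features and additive prices, such that $(\gamma_\na,\gamma_\ad)\to(\gamma,\Psi(\gamma))$ as $\alpha\to0$.
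\end{theorem}
\begin{proof}[Proof Sketch]
By Lemma~\ref{lem:key}, a design earns at most $\int\sqrt{-H'}$ in effective correlation, where $H=(J/I(\alpha))^2$ lies below $K$. The best such $H$ is $\rho$. By Lemma~\ref{lem:na}, $K$ lies below the hyperbola $\gamma_\na^2/t$. A string pulled taut from $(0,1)$ to $(1,0)$ beneath this hyperbola has value $\Psi(\gamma_\na)$. It is straight exactly when $\gamma_\na^2\ge\max_t t(1-t)=1/4$. Full proofs of both theorems are in Appendix~\ref{app:lin}.
\end{proof}

\paragraph{Discussion.} The threshold $1/4$ is reached by Zipf's law. Take $d=\lceil1/\alpha\rceil$ independent features of unit price with $\beta_i^2\propto1/i$ and $\|\beta\|_2=1$, and allow one question per person on average. Exceeding $r^2=t<1$ takes $\Theta(d^{\,t})$ features, so $K(t)\to1-t$ uniformly by \eqref{eq:K}. Theorem~\ref{thm:value} and Lemma~\ref{lem:string}, applied to $H(t)=(1-t-\varepsilon)_+$, give $\gamma_\na\to1/2$ and $\gamma_\ad\to1$. The same budget thus buys a limiting effective $r^2$ of $0$ if everyone answers the same question, $1/4$ if questionnaires are assigned by lottery, and $1$ if they are adaptive.

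A wide range of costs is necessary for such a difference. Suppose the costs of all nonempty sets lie within a factor $\alpha^{-o(1)}$ of each other, and let $t_*=r^2([d])$. Then $K$ varies by $o(1)$ on $[0,t_*)$ and vanishes afterwards. By Cauchy--Schwarz, $\Gamma_\ad\le\sqrt{t_*K(0)}\le\Gamma_\na+o(1)$, so $\gamma_\ad-\gamma_\na\to0$.

\paragraph{Adaptivity vs Access.} We can now bound the prediction-access ratio when the improvement in prediction is the move to adaptive measurement.

\begin{corollary}\label{cor:par}
Fix $\delta>0$, and let $\alpha\to0$ along instances with $\gamma_\na\to\gamma\in(0,1)$. Then
\[
\frac{V_\na((1+\delta)\alpha)-V_\na(\alpha)}{V_\ad(\alpha)-V_\na(\alpha)}\ \ge\ \frac{\delta\gamma}{\Psi(\gamma)-\gamma}-o(1),
\]
where a zero denominator gives $+\infty$. Equality holds in the limit for some instances.
\end{corollary}
\begin{proof}
By \eqref{eq:K} and Theorem~\ref{thm:value}, replacing $\alpha$ by $(1+\delta)\alpha$ changes $\gamma_\na$ by $o(1)$. Also $I((1+\delta)\alpha)\sim(1+\delta)I(\alpha)$. The numerator is therefore $\delta\alpha\mu+(\delta\gamma+o(1))I(\alpha)$. Theorem~\ref{thm:main} bounds the denominator, and its examples with $\mu=0$ give equality.
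\end{proof}

Thus, under scarcity, multiplying access by any fixed factor above $\Psi(\gamma)/\gamma$ beats every adaptive redesign. No factor below $\Psi(\gamma)/\gamma$ has this guarantee.

\paragraph{Fixing the Level of Access.} When $\gamma_\na$ is much smaller than $L^{-1/2}$, the following bound is stronger than Theorem~\ref{thm:main}.

\begin{theorem}[Largest Ratio]\label{thm:loglog}
As $\alpha\to0$, the supremum of $\gamma_\ad/\gamma_\na$ over instances with $\gamma_\na>0$ is
\[
\ln L-\ln\ln\ln L+O(1).
\]
\end{theorem}

\section{Probit Regression Model \& Discrete Outcomes}

In the probit model, $w=\mathbf 1\{z>\Phi^{-1}(1-b)\}$, where the score $z$ is standard normal and jointly Gaussian with the features, and $b$ is the base rate. Designs and their values are as in Definition~\ref{def:model}. A lottery achieves $\alpha b$, and no design exceeds $\alpha$. Both extremes can be approached in the same instance.

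\begin{theorem}[Value of Adaptivity, Probit Regression]\label{thm:probit}
Fix $b\in(0,1)$. There are instances, depending on $\alpha$, with independent features and additive prices, such that $V_\na(\alpha)/\alpha\to b$ and $V_\ad(\alpha)/\alpha\to1$ as $\alpha\to0$. Consequently, the supremum of $V_\ad/V_\na$ over instances tends to $1/b$.
\end{theorem}

\paragraph{Discussion.} In the linear model, if the best non-adaptive design captures a vanishing share of the gain from perfect prediction, then so does every adaptive design, because $\Psi(\gamma)\to0$ as $\gamma\to0$. Theorem~\ref{thm:probit} shows that this fails for binary outcomes. The reason is that welfare saturates. A program is nearly perfect once its recipients' predicted scores exceed a large constant, which is far below the scores of order $\sqrt L$ that full information would select.

\appendix
\section{Supporting Arguments for Linear Regression Model}\label{app:lin}

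\subsection{Value Functions: Proof of Theorem~\ref{thm:value}}

\paragraph{Non-Adaptive Designs.} Fix $t$ with $p(t)>0$, and measure a cheapest set with $r^2>t$ on a random fraction $p(t)$ of the population. This is within budget, so Lemma~\ref{lem:na} gives $\gamma_\na\ge\sqrt{tK(t)}$. Hence $\gamma_\na\ge\Gamma_\na$.

For the upper bound, choose a universal $A\geq0$ with $m(u)\ge\sqrt{2u}-A$, and put $\lambda=\Gamma_\na m(L)+A$. If $0<t\le1$ and $p(t)\ge2\alpha$, then
\[
\sqrt{2t\ln(p(t)/\alpha)}\le\sqrt t\,m(\ln(p(t)/\alpha))+A=\sqrt{tK(t)}\,m(L)+A\le\lambda .
\]
So $p(t)\le2\alpha e^{\lambda^2/(2t)}$ for all $t\in(0,1]$. By \eqref{eq:h}, every feasible design satisfies
\[
\E h_\lambda(\tau)\le\int_0^1p(t)h_\lambda'(t)\,dt\le2\alpha\phi(0)\le\alpha .
\]
Lemma~\ref{lem:na} now gives $\gamma_\na\le(\lambda+1)/m(L)=\Gamma_\na+O(L^{-1/2})$.

\paragraph{Upper Bound for Adaptive Designs.} Fix a feasible design, and set $H=(J/I(\alpha))^2$ and $g=y/I(\alpha)$. By Lemma~\ref{lem:key} and $\Pr[\tau>t]\le p(t)$, these functions satisfy the hypotheses of Lemma~\ref{lem:string}. Thus $y(1)\le\Gamma_\ad I(\alpha)$, which proves $\gamma_\ad\le\Gamma_\ad$.

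\paragraph{Constructing the Funnel.} Let $\ell=m(L)^2/2$, so that $I(\alpha)=\alpha\sqrt{2\ell}$ and $\ell=\Theta(L)$. Put
\[
n=\lceil\sqrt L\,\rceil,\qquad \rho_k=\rho(k/n),\qquad R_k=(\ell\rho_k-\ln(2n))_+ .
\]
The indices $k\ge1$ with $R_k>0$ are $1,\dots,N$ for some $0\le N<n$. By \eqref{eq:m} and the monotonicity of $I_\alpha$, we have $\ell K(t)\le\ln\max\{p(t)/\alpha,2\}$. For $1\le k\le N$ we also have $\ell K(k/n)\ge\ell\rho_k>\ln2$, and therefore
\begin{equation}\label{eq:afford}
\alpha e^{R_k}\le\frac{p(k/n)}{2n}.
\end{equation}
Let $S_k$ be a cheapest set with $r^2(S_k)>k/n$, and let $U_k=S_1\cup\dots\cup S_k$.

The sequence $0,M_{U_1},\dots,M_{U_N},w-\mu$ is a Gaussian martingale, so it has independent increments. Place its terms at the times $0,r^2(U_1),\dots,r^2(U_N),1$, and interpolate with independent Brownian bridges drawn from the seed. This gives a Brownian motion $W$ with $W_1=w-\mu$, whose path up to time $r^2(U_k)>k/n$ is known once $U_k$ is measured. The variables
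\[
Z_k=\sqrt n\,(W_{k/n}-W_{(k-1)/n}),\qquad k=1,\dots,N,
\]
are independent standard normals, and $\E[w-\mu\mid Z_1,\dots,Z_N]=n^{-1/2}\sum_kZ_k$.

Admit a random fraction $\alpha e^{R_1}$ of the population. At stage $k=1,\dots,N$, measure $S_k$ and keep the unit if $Z_k$ is in the top $e^{-(R_k-R_{k+1})}$ fraction. Treat all units that remain. A fraction $\alpha e^{R_k}$ reaches stage $k$, and exactly $\alpha$ is treated. By subadditivity, \eqref{eq:afford}, and $p(k/n)C(S_k)\le c$, the expected cost is at most $Nc/(2n)\le c$.

\paragraph{Evaluating the Funnel.} Its gain is $\alpha n^{-1/2}\sum_{k=1}^N m(R_k-R_{k+1})$. Hence
\[
\gamma_\ad\ge\sum_{k=1}^{n-1}\sqrt{\frac{R_k-R_{k+1}}{n\ell}}-A\sqrt{\frac n{2\ell}} .
\]
Write $\ell\rho_k=R_k+D_k$, where $D_k=\min\{\ell\rho_k,\ln(2n)\}$ is nonincreasing. Apply Cauchy--Schwarz on each interval of length $1/n$, then $\sqrt{a+b}\le\sqrt a+\sqrt b$, then Cauchy--Schwarz to the increments of $D$:
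\[
\Gamma_\ad\le\sum_{k=0}^{n-1}\sqrt{\frac{\rho_k-\rho_{k+1}}n}
\le\frac1{\sqrt n}+\sum_{k=1}^{n-1}\sqrt{\frac{R_k-R_{k+1}}{n\ell}}+\sqrt{\frac{\ln(2n)}{\ell}} .
\]
Combining the two displays gives $\gamma_\ad\ge\Gamma_\ad-O(L^{-1/4})$. \qed

\subsection{Value of Adaptivity: Proof of Theorem~\ref{thm:main}}

\paragraph{The Inequality.} Write $\gamma=\gamma_\na$. If $\gamma\ge1/2$ there is nothing to prove. If $\gamma=0$, then $K\equiv0$ by Theorem~\ref{thm:value} and right-continuity, so $\gamma_\ad=0$. Otherwise, Theorem~\ref{thm:value} gives $\rho(t)\le K(t)\le\min\{1,\gamma^2/t\}$. Let
\[
a(t)=\gamma^{-1}\min\{\max\{t,2\gamma^2\},\,1/2\}.
\]
Direct integration gives
\[
\int_0^1\frac{dt}{a(t)}=\gamma+\gamma\ln\frac1{4\gamma^2}+\gamma=\Psi(\gamma).
\]
Since $\rho(1)=0$, integration by parts gives
\[
\int_0^1a(t)(-\rho'(t))\,dt=2\gamma\rho(0)+\frac1\gamma\int_{2\gamma^2}^{1/2}\rho(t)\,dt\le2\gamma+\gamma\ln\frac1{4\gamma^2}=\Psi(\gamma).
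\]
As $\sqrt{-\rho'}\le\frac12(1/a-a\rho')$, we conclude that $\gamma_\ad\le\Gamma_\ad\le\Psi(\gamma)$.

\paragraph{Sharpness.} Fix $\gamma\in(0,1]$ and an integer $n$, and let $f(t)=\min\{1,\gamma^2/t\}$. Take independent standard normal features with $w=\mu+n^{-1/2}\sum_{k=1}^nx_k$. Give feature $k$ the price $\alpha^{f(k/n)-1}$, and set $c=1$.

Prices are nondecreasing in $k$. For $t\in[(k-1)/n,k/n)$, the set $\{1,\dots,k\}$ is therefore a cheapest set with $r^2>t$, and its cost is within a factor $n$ of the price of feature $k$. By \eqref{eq:K}, $K(t)\to f(k/n)$ on this interval as $\alpha\to0$. Thus $\Gamma_\na^2\to\max_k(k/n)f(k/n)=\gamma^2$, and $\gamma_\na\to\gamma$.

If $\gamma\ge1/2$, let $\rho_*(t)=(1-t)_+$. If $\gamma<1/2$, let
\[
\rho_*(t)=\begin{cases}1-t/(4\gamma^2),&0\le t\le2\gamma^2,\\ \gamma^2/t,&2\gamma^2\le t\le1/2,\\ 4\gamma^2(1-t)_+,&t\ge1/2.\end{cases}
\]
In both cases $\rho_*\le f$: in the first because $t(1-t)\le1/4$, and in the second because the two sloping line segments are tangent to the hyperbola. Integration gives $\int_0^1\sqrt{-\rho_*'}=\Psi(\gamma)$.

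For any $\varepsilon\in(0,1)$, the function $H(t)=(1-\varepsilon)\rho_*(t+1/n)$ lies below $K$ once $\alpha$ is small. Lemma~\ref{lem:string} and Theorem~\ref{thm:value} then give
\[
\liminf_{\alpha\to0}\gamma_\ad\ge\int_{1/n}^1\sqrt{-\rho_*'(t)}\,dt\ge\Psi(\gamma)-n^{-1/2}.
\]
Let $n$ tend to infinity sufficiently slowly as $\alpha\to0$. Together with the inequality just proved and the continuity of $\Psi$, this yields $(\gamma_\na,\gamma_\ad)\to(\gamma,\Psi(\gamma))$. \qed

\subsection{Largest Ratio: Proof of Theorem~\ref{thm:loglog}}\label{app:loglog}

We assume throughout that $L$ is large.

\paragraph{Upper Bound.} Fix a feasible design with $\Pr[\tau>0]>0$, since otherwise its gain is at most $0$. Drawing $S$ from the same law, independently of the features, is non-adaptive and within budget. By Lemma~\ref{lem:na}, the best gain of that design is
\[
G=\alpha\lambda+\E h_\lambda(\tau)\le\gamma_\na I(\alpha)
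\]
for some $\lambda\ge0$. Put $v=G/\alpha$, $\theta=\E h_\lambda(\tau)/G\in(0,1]$, and $q(t)=\Pr[\tau>t]$. Then $\alpha\lambda=(1-\theta)G$. We split $y(1)$ at a time $T$, where
\[
s=\min\{L,\,1+\ln(1/\theta)\},\qquad T=v^2/s,\qquad t_0=v^2/L\le T.
\]

\emph{Before time $T$.} Lemmas~\ref{lem:na} and~\ref{lem:key} give $\sqrt tJ(t)\le\sqrt t\,I_\alpha(q(t))\le G$. Since $\sqrt t\,I(u)\le u\lambda+h_\lambda(t)$ for all $u\in[0,1]$, we also have $\sqrt tJ(t)\le\alpha\lambda+q(t)h_\lambda(t)$. Multiply these two bounds and use $h_\lambda(t)/t\le2h'_\lambda(t)$ to obtain
\begin{equation}\label{eq:J2}
\frac1G\int_{t_0}^TJ(t)^2\,dt\le\alpha\lambda\ln\frac T{t_0}+2\,\E h_\lambda(\tau)=(1-\theta)G\ln\frac Ls+2\theta G .
\end{equation}
Let $a(t)=\max\{t,t_0\}/G$. For $t<t'$, Lemma~\ref{lem:key} implies
\[
2(y(t')-y(t))\le\frac{t'-t}{a(t)}+a(t)\big(J(t)^2-J(t')^2\big).
\]
Sum this over a partition of $[0,T]$, sum by parts, and let the mesh tend to zero. As $J$ is monotone, the Riemann sums converge, and
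\[
2y(T)\le\int_0^T\frac{dt}{a(t)}+a(0)J(0)^2+\frac1G\int_{t_0}^TJ(t)^2\,dt .
\]
The first term is $G(1+\ln(L/s))$. The second is at most $2G$, because $J(0)^2\le I(\alpha)^2\le2L\alpha^2$. With \eqref{eq:J2}, this gives
\[
y(T)\le G\big[(1-\theta/2)\ln(L/s)+5/2\big].
\]

\emph{After time $T$.} The Burkholder--Davis--Gundy inequality \cite[Chapter IV]{RY} states that $\E\sup_t|N_t|=O(\E\langle N\rangle_\infty^{1/2})$ for continuous local martingales with $N_0=0$. Applied to $N_t=B_{t\wedge\tau}-B_{t\wedge\tau\wedge T}$, it gives
\[
y(1)-y(T)\le O\big(\E[\sqrt\tau\,\mathbf 1\{\tau>T\}]\big).
\]
For $t\ge T$ we have $\lambda/\sqrt t\le\sqrt s$. Also $\E(Z-\sqrt s)_+=\Omega(e^{-s})$ and $e^{-s}\ge\theta/e$. Hence $h_\lambda(t)=\Omega(\theta\sqrt t)$ for $t\geq T$, and
\[
y(1)-y(T)\le O(\E h_\lambda(\tau)/\theta)=O(G).
\]

Altogether, $y(1)/G\le(1-\theta/2)\ln(L/s)+O(1)$, with $1\le s\le L$. If $\theta\ge(\ln L)^{-1/2}$, this is at most $\ln L-\frac12\sqrt{\ln L}+O(1)$. Otherwise $s\ge\frac12\ln\ln L$. In both cases it is at most $\ln L-\ln\ln\ln L+O(1)$.

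\paragraph{Lower Bound.} Let $j=\lceil\sqrt{\ln\ln L}\,\rceil$ and $n=\lfloor\sqrt L\rfloor$. Take independent standard normal features $x_{j+1},\dots,x_n$, and set
\[
\beta_k^2=\frac1{k(k+1)}-\frac1{(k+1)(k+2)},\qquad p_k=\alpha e^{k^2-j^2}\le1,
\]
with $\beta_k>0$. Let $w$ be $\mu+\sum_k\beta_kx_k$ plus independent Gaussian noise that brings its variance to $1$. Give feature $k$ the price $2^{-k}/p_k$, and set $c=1$.

The adaptive design admits a random fraction $p_n$ and measures $x_n,x_{n-1},\dots,x_{j+1}$ in this order. It keeps a unit after $x_k$ only if $x_k$ is in the top $e^{-(2k-1)}$ fraction, and it treats those that remain. Feature $k$ is measured with probability $p_k$, so the cost is $\sum_k2^{-k}\le1$, and the treated fraction is $p_j=\alpha$. By \eqref{eq:m}, the gain is
\[
\alpha\sum_{k=j+1}^n\beta_k\,m(2k-1)=\alpha\sum_{k=j+1}^n\left(\frac{2\sqrt2}k+O\Big(\frac{\ln k}{k^2}\Big)\right)=\sqrt2\,\alpha\,\big(\ln L-\ln\ln\ln L+O(1)\big).
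\]

Now let $S$ be any nonempty set, with least index $k$. Then $r^2(S)\le1/(k(k+1))$, so \eqref{eq:h} gives
\[
h_{\sqrt2}(r^2(S))\le e^{-k^2-k}\le2^{-k}e^{-k^2}\le\alpha e^{-j^2}C(S).
\]
Therefore every feasible non-adaptive design satisfies
\begin{equation}\label{eq:naub}
\E[\pi(M_S)_+]\le\sqrt2\,\alpha+\E h_{\sqrt2}(\tau)\le\alpha\big(\sqrt2+1/\ln L\big).
\end{equation}
This bounds its gain. Dividing the two gains proves the lower bound. \qed

\subsection{Supporting Technical Lemmas}\label{app:tech}

\begin{proof}[Proof of Lemma~\ref{lem:bm}]
For a fixed set $T$, the event that the first $|T|$ measured features form $T$ is determined by the seed and $x_T$. So, given the history at that point, $(x,w)$ has its ordinary Gaussian conditional law given $x_T$. In particular, $\E[w\pi]=\mu\E\pi+\E[\pi M_S]$.

Suppose the next feature is $i$, and put $t=r^2(T)$ and $\delta=r^2(T\cup\{i\})-t$. If $x_i$ is a function of $x_T$, nothing new is revealed. Otherwise, revealing $x_i$ amounts to revealing its standardized residual $\xi$, a standard normal independent of the history. Choose the sign of $\xi$ so that $M_{T\cup\{i\}}-M_T=\sqrt\delta\,\xi$.

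Now take a Brownian motion $B$, and enlarge its filtration by putting the seed and $d$ auxiliary independent standard normals in $\cF_0$. Simulate the design step by step. If $\delta>0$, use $\xi=(B_{t+\delta}-B_t)/\sqrt\delta$. If $\delta=0$, use the auxiliary normal reserved for this step. By induction, $t$ is a stopping time and the history is $\cF_t$-measurable. Hence $\delta$ is $\cF_t$-measurable and $t+\delta$ is a stopping time. By the strong Markov property, each $\xi$ is standard normal and independent of the history, so the simulation has the correct law. It ends at time $\tau$ with $M_S=B_\tau$.
\end{proof}

The last lemma is the standard taut string argument.

\begin{lemma}\label{lem:string}
Let $H:[0,1]\to[0,\infty)$ be nonincreasing with $H\le K$. Suppose that
\[
g(t)-g(s)\le\sqrt{(t-s)(H(s)-H(t))}\qquad\text{for all }s<t.
\]
Then $g(1)-g(0)\le\Gamma_\ad$. In particular, $\int_0^1\sqrt{-H'}\le\Gamma_\ad$ if $H$ is absolutely continuous.
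\end{lemma}
\begin{proof}
Let $0=t_0<\dots<t_n$ be the vertices of $\rho$ up to its first zero $t_n$. Write its slopes as $-\sigma_i^2$, where $\sigma_1\ge\dots\ge\sigma_n>0$, so that $\Gamma_\ad=\sum_i\sigma_i(t_i-t_{i-1})$. Put $H_i=H(t_i)\le K(t_i)=\rho(t_i)$. Since $H_n=0$, we have $g(1)\le g(t_n)$, which settles the case $n=0$. For $n\geq1$, the AM--GM inequality gives
\[
2(g(t_n)-g(0))\le\sum_{i=1}^n\sigma_i(t_i-t_{i-1})+\sum_{i=1}^n\frac{H_{i-1}-H_i}{\sigma_i}.
\]
The second sum equals $H_0/\sigma_1+\sum_{i=1}^{n-1}H_i(1/\sigma_{i+1}-1/\sigma_i)$, whose coefficients are nonnegative. Replacing each $H_i$ by $\rho(t_i)$ can only increase it, and turns it into $\Gamma_\ad$. This proves the first claim. For the second, take $g(t)=\int_0^t\sqrt{-H'}$, which satisfies the hypothesis by Cauchy--Schwarz.
\end{proof}

\section{Supporting Arguments for Probit Regression Model}

\subsection{Value of Adaptivity: Proof of Theorem~\ref{thm:probit}}

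Use the features, prices and budget of the lower bound in Appendix~\ref{app:loglog}. Put $\varepsilon=(\ln L)^{-1/2}$ and $X_S=\sum_{k\in S}\beta_kx_k$. Let $z$ be $\varepsilon\sum_k\beta_kx_k$ plus independent Gaussian noise that brings its variance to $1$. Then
\begin{equation}\label{eq:post}
\Pr[w=1\mid x_S]=\Phi\left(\frac{\varepsilon X_S-\Phi^{-1}(1-b)}{\sqrt{1-\varepsilon^2\sum_{k\in S}\beta_k^2}}\right).
\end{equation}

Run the same adaptive design as before. For large $L$, every treated unit has
\[
x_k\ge\Phi^{-1}(1-e^{-(2k-1)})\ge\sqrt k\qquad\text{for all }j<k\le n.
\]
For these units, $\varepsilon X_S\ge\varepsilon\sum_k\beta_k\sqrt k=\Omega(\sqrt{\ln L})$, so \eqref{eq:post} tends to $1$ uniformly. The treated fraction is $\alpha$, and hence $V_\ad/\alpha\to1$.

Since $\sum_k\beta_k^2\le1$ and $\Phi$ is $\phi(0)$-Lipschitz, for large $L$ the right side of \eqref{eq:post} is at most $b+O_b(\varepsilon^2)+\varepsilon(X_S)_+$. By \eqref{eq:naub}, every feasible non-adaptive design has $\E[\pi(X_S)_+]\le2\alpha$. Thus
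\[
b\le V_\na/\alpha\le b+O_b(\varepsilon^2)+2\varepsilon\to b.
\]
The last assertion of the theorem follows because $V_\ad\le\alpha$ and $V_\na\ge\alpha b$ in every instance. \qed

\end{document}
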